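# A short proof of the denoiser estimate for statistical computation of fluids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molinaro et al. explain the success of diffusion models on turbulent flows with a stability estimate: the mean square error of a Lipschitz-constrained denoiser is at most $CL^*W_1(\mu^\Delta,\mu)$, uniformly in the noise level. We prove this estimate in a few lines and without auxiliary lemmas, by testing the optimality conditions of the two denoisers against each other. The proof gives a better constant and does not rely on uniqueness of the minimizer, which can fail. The localized estimate and the results on both toy models of that work follow as short consequences.

## 1 Introduction.

Individual realizations of a turbulent flow depend very sensitively on the initial data, while their statistics appear to be stable. A numerical solver at resolution $\Delta$ may therefore fail to converge as a map, although the joint law $\mu^\Delta$ of its outputs and inputs approaches a limit $\mu$.

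Molinaro et al. [1] showed experimentally that a conditional diffusion model, GenCFD, recovers these statistics from solver data. Their main theoretical result, [1, Proposition 7.3], explains why. If the optimal denoiser for $\mu$ is $L^*$-Lipschitz, then the best $L^*$-Lipschitz denoiser for $\mu^\Delta$ approximates it with mean square error at most $CL^*W_1(\mu^\Delta,\mu)$. Their proof compares the values of two losses at two denoisers, and then converts the gap in loss into a distance.

Our goal is to avoid this passage through loss values. If $F$ and $G$ are the denoisers for $\mu$ and $\mu^\Delta$, the single function $\psi=\langle G-F,\,G-u\rangle$ satisfies
$$
\mathbb E_\mu|G-F|^2\ \le\ \mathbb E_\mu\psi\ \le\ \mathbb E_\mu\psi-\mathbb E_{\mu^\Delta}\psi\ \le\ \operatorname{Lip}(\psi)\,W_1(\mu^\Delta,\mu).
$$
The three inequalities express the optimality of $F$, the optimality of $G$, and the definition of $W_1$. The complete proof is Section 3.3.1. The later derivations concern only its consequences.

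## 2 Problem formulation and setup

**Data Laws.** Outputs are denoted by $u\in\mathbb R^d$ and inputs by $\bar u\in\mathbb R^n$. All norms are Euclidean. Let $B=\{|u|\le M\}$, and let $P$ be the nearest-point projection onto $B$. A *data law* is a probability measure $\nu$ on $B\times\mathbb R^n$, and $\bar\nu$ is its input marginal. The distance $W_1$ is the infimum of $\mathbb E|(u,\bar u)-(v,\bar v)|$ over all couplings.

**Denoisers.** Fix any noise level $\sigma>0$. We write $\mathbb E_\nu$ for the expectation over $(u,\bar u)\sim\nu$ and an independent $\eta\sim\mathcal N(0,\sigma^2I)$. A denoiser is a map $D(w,\bar u)$ from $\mathbb R^d\times\mathbb R^n$ to $\mathbb R^d$. Inside an expectation it is always evaluated at $(u+\eta,\bar u)$. The law $\nu_\sigma$ of this point has support $\mathbb R^d\times\operatorname{supp}\bar\nu$, because the Gaussian density is positive.

The diffusion loss is
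$$
\mathcal J_\nu(D)=\mathbb E_\nu|D-u|^2 .
$$
The *optimal denoiser* $D_{\rm opt}$ minimizes $\mathcal J_\mu$ over all measurable maps. Given $L^*\ge1$, a *constrained denoiser* for $\nu$ is a minimizer of $\mathcal J_\nu$ over the convex set $\mathcal A$ of $L^*$-Lipschitz maps. We abbreviate $\|D\|_\mu^2=\mathbb E_\mu|D|^2$.

## 3 Theory

### 3.1 Main results

**Constrained Denoisers are Stable.** If $D_{\rm opt}$ is $L^*$-Lipschitz, it is itself a constrained denoiser for $\mu$. We can therefore treat the two denoisers on an equal footing.

**Proposition 3.1.** *Let $D$ and $D^\Delta$ be any constrained denoisers for data laws $\mu$ and $\mu^\Delta$.*

*(i) If $\bar\mu=\bar\mu^\Delta$, or just $\operatorname{supp}\bar\mu\subset\operatorname{supp}\bar\mu^\Delta$, then*
$$
\mathbb E_\mu|D^\Delta-D|^2\ \le\ (6L^*+2)\,M\,W_1(\mu^\Delta,\mu)\ \le\ 8ML^*\,W_1(\mu^\Delta,\mu).\tag{1}
$$

*(ii) For arbitrary input marginals, $PD^\Delta$ is a version of the same minimizer: it is a constrained denoiser for $\mu^\Delta$ and equals $D^\Delta$ on $\operatorname{supp}\mu^\Delta_\sigma$. This version satisfies (1).*

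Taking $D=D_{\rm opt}$ gives [1, Proposition 7.3], with $C=8M$, for every $\sigma>0$. The two losses in [1] are defined with a common input law, so (i) applies to every minimizer. For general input laws, [1] treats the minimizer as unique. Whenever it is unique, (ii) gives $D^\Delta=PD^\Delta$ and hence (1). When it is not, a choice of version is unavoidable.

**Remark 3.2 (A version must be chosen).** Let $d=n=M=1$, $\mu^\Delta=\delta_{(0,0)}$ and $\mu=\delta_{(0,1)}$. Then $D_{\rm opt}=0$ and $W_1=1$. The map $D^\Delta(w,\bar u)=L^*\bar u$ has zero training loss, but its error under $\mu$ is $(L^*)^2$. So no bound $C(M)L^*W_1$ holds for all minimizers and all input laws.

**Remark 3.3 (The factor $ML^*$ is necessary).** Let $d=n=1$ and $h=2M/L^*$. Take $\mu$ uniform on $\{\pm M\}\times\{0,h\}$, and $\mu^\Delta$ uniform on $\{(-M,0),(M,h)\}$. Then $W_1\le h/2$, and $D^\Delta=L^*\bar u-M$ has zero training loss. The optimal denoiser $M\tanh(Mw/\sigma^2)$ is $1$-Lipschitz for $\sigma\ge M$. Under $\mu$ it is independent of the centered variable $D^\Delta=\pm M$. The error is therefore at least $M^2\ge ML^*W_1$.

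**The Optimal Denoiser Need Not be Lipschitz.** Proposition 3.1 assumes nothing about $D_{\rm opt}$, so the localized estimate needs no second stability argument.

**Corollary 3.4.** *Let $D^\Delta$ be as in Proposition 3.1(i), or the version in (ii). For every $K\in\mathcal A$,*
$$
\|D^\Delta-D_{\rm opt}\|_\mu\le\sqrt{8ML^*W_1(\mu^\Delta,\mu)}+\|K-D_{\rm opt}\|_\mu.\tag{2}
$$
*In particular, if $D_{\rm opt}$ is $L^*$-Lipschitz on a Borel set $A$, then*
$$
\|D^\Delta-D_{\rm opt}\|_\mu^2\le16ML^*W_1(\mu^\Delta,\mu)+8M^2\mu_\sigma(A^c).\tag{3}
$$

Estimate (3) is [1, Proposition 7.12] with the additional term $\mu^\Delta_\sigma(A^c)$ removed.

### 3.2 Toy Models #1 and #2: Collapse to the Mean and Recovery of the Law

Both toy models of [1] have the form
$$
\mathcal S^\Delta(\bar u)=m(\bar u)+\Lambda(N\bar u),\qquad \bar u\sim\mathcal U[0,1],\quad \Delta=1/N,\quad N\in\mathbb N .
$$
Here $m$ is $L^*$-Lipschitz, and $\Lambda$ is $1$-periodic with mean zero and $|\Lambda|\le1$. In model #1, $\Lambda$ is the hat function with range $[-1,1]$. In model #2, $m=0$ and $\Lambda(\theta)=(\cos2\pi\theta,\sin2\pi\theta)$. Put $M=1+\max_{[0,1]}|m|$.

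We consider the law of $(m(\bar u)+\Lambda(\theta),\bar u)$ for three choices of the phase $\theta$.

- The choice $\theta=N\bar u$ gives the training law $\mu^\Delta$. Let $D^\Delta$ be a constrained denoiser for it, and let $\Psi^\Delta(\bar u)$ be the $L^*$-Lipschitz least-squares fit to $\mathcal S^\Delta$.
- An independent $\theta\sim\mathcal U[0,1]$ gives the limit law $\mu$.
- The choice $\theta=N(\bar u+\delta)$, with an independent $\delta\sim\mathcal U[-\epsilon,\epsilon]$, gives the perturbed ensemble. Let $\tilde\Psi^\Delta$ be its conditional mean given $\bar u$, and $\tilde D^\Delta$ its optimal denoiser.

**Proposition 3.5.** *For all $\sigma,\epsilon>0$,*
$$
\|\Psi^\Delta-m\|_\mu\le4L^*\sqrt{M\Delta},\qquad \|D^\Delta-D_{\rm opt}\|_\mu\le4L^*\sqrt{M\Delta}+r,\tag{4}
$$
$$
\|\tilde\Psi^\Delta-m\|_\mu\le\Delta/\epsilon,\qquad\|\tilde D^\Delta-D_{\rm opt}\|_\mu\le\Delta/\epsilon.\tag{5}
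$$
*In model #1, $r=0$. In model #2, $r=e^{-L^*/16}$, provided $L^*$ exceeds an absolute constant.*

By the triangle inequality, letting $\Delta\to0$ gives all four toy-model results, [1, Propositions 7.5–7.8].

### 3.3 Mathematical Derivation

#### 3.3.1 Proof of Proposition 3.1

*Clipping.* The projection $P$ is $1$-Lipschitz, and $|Pa-u|<|a-u|$ whenever $a\notin B$ and $u\in B$. Applying $P$ to a constrained denoiser for a law $\nu$ therefore gives another one. The two agree $\nu_\sigma$-almost everywhere, since otherwise the minimal loss, which is finite, would decrease. By continuity they agree on $\operatorname{supp}\nu_\sigma$. In both (i) and (ii), it thus remains to bound $\mathbb E_\mu|G-F|^2$ for the $B$-valued minimizers $F=PD$ and $G=PD^\Delta$.

*Testing.* The segment $F+t(G-F)$, $0\le t\le1$, lies in $\mathcal A$. On it, $\mathcal J_\mu$ is smallest at $t=0$ and $\mathcal J_{\mu^\Delta}$ is smallest at $t=1$. Differentiating these quadratic polynomials at those endpoints gives
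$$
\mathbb E_\mu\langle G-F,\,F-u\rangle\ \ge\ 0\ \ge\ \mathbb E_{\mu^\Delta}\langle G-F,\,G-u\rangle .
$$
With $\psi=\langle G-F,\,G-u\rangle=|G-F|^2+\langle G-F,\,F-u\rangle$, it follows that
$$
\mathbb E_\mu|G-F|^2\ \le\ \mathbb E_\mu\psi-\mathbb E_{\mu^\Delta}\psi .
$$
For fixed $\eta$, regard $G-F$ and $G-u$ as functions of $(u,\bar u)\in B\times\mathbb R^n$. Both are bounded by $2M$, and their Lipschitz constants are at most $2L^*$ and $L^*+1$. Hence
$$
\psi(u,\bar u)-\psi(v,\bar v)\le 2M(3L^*+1)\,|(u,\bar u)-(v,\bar v)| .
$$
Integrating over $\eta$ and over a coupling of $\mu$ and $\mu^\Delta$, and taking the infimum over couplings, proves (1). $\qquad\square$

#### 3.3.2 Proof of Corollary 3.4

A constrained denoiser $D$ exists for any data law. Indeed, a clipped minimizing sequence has a locally uniformly convergent subsequence by the Arzelà–Ascoli theorem, and the losses converge by dominated convergence.

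Since $D_{\rm opt}=\mathbb E_\mu[u\mid u+\eta,\bar u]$, every $K\in\mathcal A$ satisfies $\mathcal J_\mu(K)=\mathcal J_\mu(D_{\rm opt})+\|K-D_{\rm opt}\|_\mu^2$. Hence $\|D-D_{\rm opt}\|_\mu\le\|K-D_{\rm opt}\|_\mu$, and (2) follows from (1) by the triangle inequality.

Kirszbraun's theorem [2] states that a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Extend $D_{\rm opt}|_A$ in this way and apply $P$ to obtain $K\in\mathcal A$. As $D_{\rm opt}\in B$ almost surely, we have $|K-D_{\rm opt}|\le2M\,\mathbf 1_{A^c}$ almost surely. Squaring (2) gives (3). $\qquad\square$

#### 3.3.3 Proof of Proposition 3.5

**The Statistical Limit.** Let $\bar u$ and $\theta$ be independent and uniform on $[0,1]$. As in periodic unfolding [3], put $\bar v=(\lfloor N\bar u\rfloor+\theta)/N$. Then $\bar v$ is uniform, $|\bar v-\bar u|\le\Delta$ and $\Lambda(N\bar v)=\Lambda(\theta)$. Coupling $(m(\bar u)+\Lambda(\theta),\bar u)$ with $(\mathcal S^\Delta(\bar v),\bar v)$ gives
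$$
W_1(\mu^\Delta,\mu)\le(L^*+1)\Delta\le2L^*\Delta .
$$

**Deterministic Setting.** The proof in Section 3.3.1 applies unchanged to the maps in $\mathcal A$ that depend only on $\bar u$, since this class is convex and preserved by $P$. In this class, $m=\mathbb E_\mu[u\mid\bar u]$ minimizes $\mathcal J_\mu$. This gives the first bound in (4).

**Probabilistic Setting.** By (2), it suffices to find $K\in\mathcal A$ with $\|K-D_{\rm opt}\|_\mu\le r$. The posterior law of $u$ is proportional to $e^{-|u-w|^2/2\sigma^2}\mu(du\mid\bar u)$. Differentiating its mean gives the classical identity
$$
\nabla_wD_{\rm opt}=\sigma^{-2}\operatorname{Cov}(u\mid w,\bar u).\tag{6}
$$

*Model #1.* Here $\Lambda(\theta)$ is uniform on $[-1,1]$. Thus $D_{\rm opt}=m+g(w-m)$, where $g(w)$ is the mean of the density $q(x)\propto e^{-(x-w)^2/2\sigma^2}$ on $[-1,1]$. By (6) and integration by parts,
$$
0\le g'=\int_{-1}^1(x-g)\,\frac{x-w}{\sigma^2}\,q(x)\,dx=1-(1-g)\,q(1)-(1+g)\,q(-1)\le1 .
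$$
This is an elementary case of the Brascamp–Lieb variance bound [4]. The map $(w,s)\mapsto s+g(w-s)$ has gradient $(g',1-g')$, so it is $1$-Lipschitz. Hence $D_{\rm opt}\in\mathcal A$, and we take $K=D_{\rm opt}$.

*Model #2.* Here $D_{\rm opt}$ depends only on $w$, and the covariance in (6) has trace at most $1$. If $\sigma^{-2}\le L^*$, we again take $K=D_{\rm opt}$.

Suppose instead that $\sigma^{-2}>L^*$. For $w\ne0$, put $\kappa=|w|/\sigma^2$. The angle $\phi\in[-\pi,\pi]$ from $w$ to $u$ has posterior density proportional to $e^{-\kappa(1-\cos\phi)}$. We have $\phi^2/5\le1-\cos\phi\le\phi^2/2$ and $\big|u-w/|w|\big|\le|\phi|$. So for $\kappa\ge1$,
$$
\operatorname{tr}\operatorname{Cov}(u\mid w)\le\mathbb E[\phi^2\mid w]\le\frac{\int_{\mathbb R}\phi^2e^{-\kappa\phi^2/5}\,d\phi}{\int_{|\phi|\le\kappa^{-1/2}}e^{-\kappa\phi^2/2}\,d\phi}\le\frac{C_0}{\kappa},
$$
with an absolute constant $C_0\ge1$. For $\kappa<1$, the trace is trivially at most $C_0/\kappa$. By (6), $|\nabla D_{\rm opt}(w)|\le C_0/|w|$.

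Let $K=\chi(|w|)D_{\rm opt}$, where $\chi$ is $0$ on $[0,\frac14]$, is $1$ on $[\frac12,\infty)$, and is linear in between. Then $K\in\mathcal A$ once $L^*\ge4C_0+4$. Since $|u|=1$, $|D_{\rm opt}|\le 1$ and $\eta$ is a planar Gaussian,
$$
\|K-D_{\rm opt}\|_\mu^2\le\operatorname{Prob}\big(|\eta|>\tfrac12\big)=e^{-1/(8\sigma^2)}\le e^{-L^*/8}.
$$

**The Perturbed Ensemble.** Given $\bar u$, the phase $N(\bar u+\delta)$ is uniform on an interval of length $2\epsilon N$. Modulo $1$, it therefore has a density $\rho$ with $|\rho-1|\le\Delta/(2\epsilon)$.

Let $\mathbb E'$ denote conditional expectation in the limit model, given either $\bar u$ or $(w,\bar u)$. Let $a$ be the corresponding conditional mean in the perturbed ensemble, that is, $\tilde\Psi^\Delta$ or $\tilde D^\Delta$. Bayes' formula gives $\mathbb E'[\rho(\theta)(u-a)]=0$. Moreover $|u-a|\le2$, since both points lie in the unit ball about $m(\bar u)$. Hence
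$$
|\mathbb E'u-a|=\big|\mathbb E'[(1-\rho(\theta))(u-a)]\big|\le\Delta/\epsilon,
$$
which is (5). $\qquad\square$

## 4 Concluding remarks

The estimate, its localized form and the toy models are due to Molinaro et al. [1], whose proof is the only earlier one we know. It combines a three-step comparison of losses with a quadratic growth lemma, a transport lemma applied to each denoiser, the posterior-mean formula to bound $D_{\rm opt}$, and truncation plus uniqueness to bound $D^\Delta$.

We keep their truncation and, once, the coupling bound for a Lipschitz function. A first-order condition for $D_{\rm opt}$ also occurs in their growth lemma. The simplification comes from using the first-order condition for $D^\Delta$ as well, because the two conditions together bound the squared error directly. The proof of Proposition 3.1 then needs no comparison of losses, growth lemma, posterior-mean formula or uniqueness. The displayed inequalities in [1] add up to the factor $8M(L^*+1)$, against $(6L^*+2)M$ here.

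Testing two variational inequalities against each other's solutions is a classical device, found in Lions and Stampacchia [5]. Hölder stability of minimizers under Wasserstein perturbations is likewise well known in stochastic programming [6, 7]. In learning theory, the closest result we know is that of Eckstein, Iske and Trabs [8], which treats kernel ridge regression with a constant depending on the ridge parameter. More recent work on generative models studies error propagation along rollouts [9] and time-averaged score errors under $W_2$ shifts, with a constant that diverges as the noise vanishes [10]. These are different estimates from (1).

As in [1], estimate (1) concerns exact minimizers of the population loss. Whether $W_1(\mu^\Delta,\mu)\to0$ for a given flow, and whether trained networks behave like constrained minimizers, are separate questions that we do not address.
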